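Claude

*Autonomous unpublished manuscript*

MATHEMATICS

# ON THE BEST CHOICE OF DIRECTION IN ALGORITHMS OF RAPID DESCENT

**Abstract.** We consider descent with exact steps for a smooth function on a bounded domain given by smooth inequalities. The direction depends only on the current unit antigradient and the inner unit normals of the exactly active constraints. It must make with each of them an angle of cosine at least $\sigma\le 1/10$. We find the least stationarity error that such a rule can guarantee in the limit. It equals $\sigma$ in dimension three, and an explicit quantity close to $0.44\sqrt\sigma$ in every higher dimension.

Methods of feasible directions which take into account only the active constraints can converge to a point that is not a solution <sup>(2,3)</sup>. The usual remedies give the method something more: nearly active or previously met constraints <sup>(2,5)</sup>, the values of all constraints <sup>(4)</sup>, or random trial directions <sup>(6)</sup>. For linear constraints one can also move along the faces, as in Rosen's method, whose convergence is proved in <sup>(7)</sup>. Ivanov <sup>(1)</sup> uses none of these remedies. He requires only that the direction satisfy the inequalities of feasibility and descent with a fixed margin $\sigma$, and asserts that any prescribed accuracy is then reached if $\sigma$ is small enough. Among the permitted directions he recommends the one along which the function falls fastest.

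In this note we ask which of the permitted directions is really the best, and what accuracy it guarantees. We answer this exactly for deterministic rules without memory, with exact steps and a Euclidean margin $\sigma\le1/10$. For the recommended direction the assertion of <sup>(1)</sup> fails, as shown at the end. It becomes true for a nearly opposite choice: on meeting a constraint that obstructs the descent, one descends *as slowly as the margin allows*.

The closest quantitative result known to us is that of Asl and Overton <sup>(8)</sup>. For the gradient method with the longest Armijo step on the functions $a|x_1|+x_2+\dots+x_n$, they find a threshold of order $a^{-2}$ for the Armijo parameter. A similar quadratic law appears below, for all smooth constrained problems and all rules of our class in dimension at least four. The obstruction isolated in step 1° of the proof is the one expressed by the completely-$\mathcal S$ condition in the theory of oblique reflection <sup>(9)</sup>.

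Let $Q,H_1,\dots,H_m$ be continuously differentiable in $\mathbb R^n$, $n\ge3$. Let the domain $D: H_j(P)\le0$ be nonempty and bounded, and let $\operatorname{grad}H_j\neq0$ at those points of $D$ where $H_j=0$. Convexity is not assumed. For $P\in D$ put $J(P)=\{j:H_j(P)=0\}$ and

$$g=-\frac{\operatorname{grad}Q}{\|\operatorname{grad}Q\|},\qquad \eta_j=-\frac{\operatorname{grad}H_j}{\|\operatorname{grad}H_j\|},\quad j\in J(P).$$

Denote by $N$ the convex hull of these $\eta_j$, and by $\kappa(P)$ the distance from the origin to the convex hull of $N$ and $g$. If $\operatorname{grad}Q(P)=0$, put $\kappa(P)=0$. Thus $\kappa=0$ is the Fritz John condition of stationarity. When $\kappa>0$,

$$\kappa=\max_{\|w\|=1}\min\{(w,g),\ (w,\eta_j),\ j\in J(P)\}.$$

The letter $w$ will always denote the maximizing vector. A unit vector $\xi$ is called *admissible* if

$$(\xi,g)\ge\sigma,\qquad(\xi,\eta_j)\ge\sigma,\quad j\in J(P).\tag{1}$$

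This is the system of <sup>(1)</sup> in the Euclidean normalization. It is solvable precisely when $\kappa\ge\sigma$.

A *rule* is any function which assigns to $g$ and the set of active normals an admissible vector whenever one exists, and assigns $g$ when there are no active constraints. No continuity of the rule is required. Throughout, $0<\sigma\le1/10$ and

$$s=\frac{\sigma}{\sqrt{1-\sigma^2}},\qquad\beta=\frac{s}{\sqrt3},\qquad\kappa_\sigma^2=\frac{\beta}{\beta+3}=\frac{\sigma}{\sigma+3\sqrt3\sqrt{1-\sigma^2}}.$$

In this range $\beta/3>\kappa_\sigma^2>1.8s^2$. The methods to be studied are made up of the following parts.

**A. Finding the next point.** If $\kappa(P_k)<\sigma$, the process stops. Otherwise the rule gives a vector $\xi^{(k)}$, and we put $P_{k+1}=P_k+t_k\xi^{(k)}$. Here $t_k$ is the least $t>0$ at which some $H_j(P_k+t\xi^{(k)})$ vanishes or the derivative of $Q(P_k+t\xi^{(k)})$ vanishes. For convex data this is exact minimization of $Q$ on the feasible part of the ray.

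The stopping point, or any limit point of an infinite sequence $\{P_k\}$, is called a *final point*. The *error* of a rule in $\mathbb R^n$ is the supremum of $\kappa$ over all final points, for all problems of the above kind and all $P_1\in D$.

**B. Finding a direction in any dimension.** If $\sigma\le\kappa\le\kappa_\sigma$, take any admissible vector. Let $\kappa>\kappa_\sigma$ and $J(P)\neq\varnothing$. Write each $\nu\in N$ as $\nu=\nu^\perp+yg$ with $\nu^\perp\perp g$, and put $r=\|\nu^\perp\|$. For $y\le0$ we have

$$\sqrt{1-\kappa^2}\,r\ge(w,\nu^\perp)=(w,\nu)-y(w,g)\ge\kappa(1-y).\tag{2}$$

Consequently, on $N$,

$$r^2+y^2>1.8s^2;\qquad r^2>\frac\beta3(1-y)^2>s^2(1-y)^2\quad\text{if }y\le0.\tag{3}$$

In particular $r+sy>0$ on $N$. Let $\nu$ minimize on $N$ the convex function

$$F=\max\left\{\tfrac12(r+sy)^2,\ \tfrac12r^2+2\beta y\right\}.$$

The first expression exceeds the second by $y(sr+s^2y/2-2\beta)$, and the bracket is negative. So the first is the greater for $y<0$, and the second for $y>0$. For $y\le0$ we have $r>0$, and both are smooth. The condition for a minimum therefore supplies a number $z$ such that

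$$(\nu^\perp+zg,\ \eta_j-\nu)\ge0,\qquad j\in J(P),\tag{4}$$

where $z=sr$ if $y<0$, $z=2\beta$ if $y>0$, and $sr\le z\le2\beta$ if $y=0$. Rule B takes

$$\xi=\frac{\nu^\perp+zg}{\sqrt{r^2+z^2}}.$$

From (3) and the inequality $\sqrt3r-y\le2\|\nu\|\le2$ we get, in all cases,

$$sr\le z\le\beta(2+y),\qquad r^2+z^2>s^2.\tag{5}$$

We check that $\xi$ is admissible. The inequality $z\ge sr$ gives $(\xi,g)\ge\sigma$. By (4),

$$(\xi,\eta_j)\ge\frac{r^2+zy}{\sqrt{r^2+z^2}}.$$

If $y<0$, the right side equals $(r+sy)/\sqrt{1+s^2}$, which exceeds $\sigma$ by (3). If $y\ge z$, it is at least $z=2\beta>\sigma$. If $0\le y<z$, it is at least $L/\sqrt{L+4s^2/3}$ with $L=r^2+y^2>1.8s^2$, and hence exceeds $s$.

For a single active constraint with $(\eta,g)<0$, rule B gives the admissible vector in the plane of $\eta$ and $g$ for which $(\xi,g)=\sigma$ exactly.

**C. Finding a direction in three dimensions.** If $\kappa=\sigma$, take any admissible vector. Let $\kappa>\sigma$ and $J(P)\neq\varnothing$. For a unit vector $\eta$, denote by $K(\eta)$ the cap $(\xi,\eta)\ge\sigma$ of the unit sphere. Let $\Gamma$ be the boundary circle of $K(g)$, oriented counterclockwise about $g$.

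For $\eta_j\neq g$, the set $I_j=\Gamma\cap K(\eta_j)$ is an arc centred at the longitude of $\eta_j$. Its angular half-length $\varphi_j$ is given by $\cos\varphi_j=s(1-y)/r$, where $r,y$ refer to $\eta_j$. We have $0<\varphi_j<\pi/2$; for $y\le0$ this follows from (2). Let $\xi_j$ be the counterclockwise end of $I_j$. It depends continuously on $g$ and $\eta_j$.

If there are admissible vectors on $\Gamma$, they form an arc whose counterclockwise end is one of the $\xi_j$. Rule C takes this end, or any point of $\Gamma$ if all $\eta_j$ equal $g$. We call this a direction of the *first kind*.

Otherwise rule C takes the direction of the shortest vector of $N$, which we call a direction of the *second kind*. It belongs to $\bigcap K(\eta_j)$. This intersection is connected, contains $w$ and misses $\Gamma$. Hence it lies in $K(g)$, and the direction is admissible.

**Theorem.** *Let $0<\sigma\le1/10$, and let the steps be made as in A.*

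*a) For every $n\ge4$ the least error of a rule in $\mathbb R^n$ is*

$$\kappa_\sigma=\left(\frac{\sigma}{\sigma+3\sqrt3\sqrt{1-\sigma^2}}\right)^{1/2},$$

*and rule B attains it.*

*b) For $n=3$ the least error is $\sigma$, and rule C attains it.*

*c) For $n=3$, among the rules whose direction for a single active normal $\eta$ lies in the span of $\eta$ and $g$, the least error is again $\kappa_\sigma$, and rule B attains it.*

We divide the proof into five steps.

1°. *Behaviour near a limit point.* Take any rule, and let $P^0$ be a limit point of an infinite sequence $\{P_k\}$, with $\operatorname{grad}Q(P^0)\neq0$. By (1) and continuity, there are a ball about $P^0$ and a number $c>0$ such that, along any step starting in the ball, $Q$ decreases at rate at least $c$ while the step remains in the ball. Moreover, $Q\ge Q(P^0)$ on the whole broken line.

The broken line issuing from $P_k$ can therefore travel a length at most $(Q(P_k)-Q(P^0))/c$ before leaving the ball. If $P_k$ is close enough to $P^0$, it never leaves. Hence $\sum t_k<\infty$ and $P_k\to P^0$. Every sufficiently late step ends on a constraint, so that $\varnothing\neq J(P_k)\subset J(P^0)$ for large $k$.

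Consider the vectors

$$v_k=\frac{P^0-P_k}{\sum_{i\ge k}t_i}=\frac{\sum_{i\ge k}t_i\xi^{(i)}}{\sum_{i\ge k}t_i}.$$

Every limit point $v$ of $\{v_k\}$ is a convex combination of limit points of $\{\xi^{(k)}\}$, since these form a compact set. For $j\in J(P^0)$,

$$0\ge H_j(P_k)=\|\operatorname{grad}H_j(P^0)\|\,(\eta_j,P^0-P_k)+o(\|P^0-P_k\|).$$

Thus, with $g$ and $\eta_j$ taken at $P^0$,

$$(v,g)\ge\sigma,\qquad(v,\eta_j)\le0,\quad j\in J(P^0).\tag{6}$$

Moreover, $(v,\eta_j)=0$ if $j\in J(P_k)$ along the subsequence defining $v$.

2°. *The error of rule B is at most $\kappa_\sigma$.* At a stopping point $\kappa<\sigma<\kappa_\sigma$. Suppose that $\kappa(P^0)>\kappa_\sigma$ at a limit point. By 1°, also $\kappa(P_k)>\kappa_\sigma$ for large $k$. By (5), every limit point of $\{\xi^{(k)}\}$ is then a positive multiple of an element of the convex set

$$\{\nu^\perp+zg:\ \nu\in N,\ z\le\beta(2+y)\}$$

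formed at $P^0$. The same is therefore true of $v$.

For the corresponding $\nu$ and $z$, relations (6) give $z>0$ and $r^2+zy\le0$. This is impossible for $y\ge0$, since $\nu\neq0$. It is also impossible for $y<0$, because by (3)

$$r^2+zy>\frac\beta3(1-y)^2+\beta(2+y)y=\frac\beta3(1+2y)^2\ge0.$$

3°. *The lower bounds.* For a single active constraint, $\kappa=\|g+\eta\|/2$ can take any value below $\sigma$, and the process then stops at once. So the error of every rule is at least $\sigma$.

Now fix a rule and a unit vector $g$. For a unit vector $h\perp g$ put $\eta(h)=(\sqrt3h-g)/2$. When this is the only active normal, $\kappa=1/2$. The rule then gives a positive multiple of $u(h)+sg$, where $u(h)\perp g$ and $\|u(h)\|\le1$.

Take $\omega\in(0,\pi)$ commensurable with $\pi$ and such that $\rho=\cos(\omega/2)$ satisfies $\rho^2<\beta$. Here $\rho^2$ may be arbitrarily close to $\beta$. We shall find unit vectors $h_1,h_2\perp g$ at angle $\omega$ such that

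$$(u(h_j),\bar h)\le\rho^2,\quad j=1,2,\qquad\text{where }\bar h=\tfrac12(h_1+h_2).\tag{7}$$

For the rules in c) any such pair will do, since $u(h_j)$ is parallel to $h_j$ and $(h_j,\bar h)=\|\bar h\|^2=\rho^2$.

Let $n\ge4$. Choose a unit vector $h_0\perp g$ and a unit vector $e$ orthogonal to $g$, $h_0$ and $u(h_0)$. Put

$$h(t)=h_0\cos t+e\sin t,\qquad a_i=\big(u(h(i\omega)),\,h'(i\omega)\big).$$

The sequence $\{a_i\}$ is periodic and $a_0=0$. Hence $a_i\le0\le a_{i+1}$ for some $i$. Take $h_1=h(i\omega)$ and $h_2=h((i+1)\omega)$. Then

$$\bar h=\rho^2h_1+\tfrac12\sin\omega\;h'(i\omega)=\rho^2h_2-\tfrac12\sin\omega\;h'((i+1)\omega),$$

and (7) follows.

Put $\eta_j=\eta(h_j)$ and consider the linear program

$$Q(P)=-(g,P);\qquad(\eta_1,P)\ge0,\quad(\eta_2,P)\ge0,\quad-1\le x_i\le1.\tag{8}$$

Let $P_1$ be close to the origin and lie on the first face but not on the second. By (7),

$$(u(h_j)+sg,\ \eta_1+\eta_2)\le\sqrt3(\rho^2-\beta)<0.$$

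So the nonnegative function $(\eta_1+\eta_2,P)$ decreases at a fixed positive rate along both directions. The broken line therefore has length $O(\|P_1\|)$ and does not reach the faces of the cube. Each step leaves one of the two faces and ends on the other alone. The process is infinite and converges to a point $P^0$ lying on both faces.

The unit vector $(\sqrt3\,\bar h/\rho+\rho g)/\sqrt{3+\rho^2}$ has the same scalar product $\rho/\sqrt{3+\rho^2}$ with $g$, $\eta_1$ and $\eta_2$. Hence $\kappa^2(P^0)\ge\rho^2/(3+\rho^2)$. Letting $\rho^2\to\beta$ and using 2°, we obtain a) and c).

4°. *A lemma in three dimensions.* Let $g$ and $\eta_j\neq g$ be finitely many unit vectors in $\mathbb R^3$ whose convex hull is at distance greater than $\sigma$ from the origin. We claim that **no convex combination $x$ of the $\xi_j$ satisfies $(x,\eta_j)\le0$ for all $j$.**

Suppose that such an $x$ exists. We first reduce to two normals. The vector $w/(w,g)-x/\sigma$ is orthogonal to $g$ and has positive scalar product with every $\eta_j$. Measure longitudes about $g$ from this vector. Then the longitudes $\psi_j$ of the $\eta_j$ lie in $(-\pi/2,\pi/2)$. The arcs $I_j$ become intervals in $(-\pi,\pi)$ with right ends $\chi_j=\psi_j+\varphi_j$.

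An interval with the greatest right end cannot contain all the $\chi_j$, since $x$ would then have scalar product at least $\sigma$ with its normal. We may therefore number the normals so that $\chi_1$ is the least right end, $\chi_2$ is the greatest, and $I_1$ lies strictly to the left of $I_2$.

Let $q\perp g$ be the unit vector of longitude $\psi_2+\pi/2$. Then $(q,\eta_2)=0$ and $(q,\eta_1)<0$. The point $x$ lies in the circular segment bounded by the arc $[\chi_1,\chi_2]$ and its chord. Move $x$ in the direction $q$ as far as it remains in this segment. The resulting point $x'$ still satisfies $(x',\eta_1)\le0$ and $(x',\eta_2)\le0$.

If $x'$ were on the open arc, we should have $(x',q)\ge0$. Since $\chi_1>\psi_2-\pi$, its longitude would then lie in $[\psi_2,\chi_2]\subset I_2$, which is impossible. So $x'=p_1\xi_1+p_2\xi_2$ lies on the chord. Put

$$d_1=\sigma-(\xi_2,\eta_1)>0,\qquad d_2=\sigma-(\xi_1,\eta_2)>0.$$

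The two inequalities for $x'$ read $p_2d_1\ge\sigma$ and $p_1d_2\ge\sigma$. Hence

$$\sigma/d_1+\sigma/d_2\le1.\tag{9}$$

We refute (9) by considering the triangle with vertices $g,\eta_1,\eta_2$. Its angle at $g$, regarded as an unbounded plane region, meets the open ball of radius $\sigma$ about the origin. Indeed, otherwise separation gives a unit vector $\xi$ with $(\xi,g)\ge\sigma$ and $(\xi,\eta_i-g)\ge0$, $i=1,2$. The last inequalities persist when $\xi$ is moved along its meridian down to $\Gamma$. This would give a common point of $I_1$ and $I_2$.

Thus the plane of the triangle is at distance $\delta<\sigma$ from the origin. Let $f$ be a unit normal such that $o=\delta f$ lies in this plane. The point $o$ is the circumcentre of the triangle, and the closed ball of radius $\sigma$ cuts out a disc of radius $r_0=\sqrt{\sigma^2-\delta^2}$ about $o$. This disc misses the triangle. It also misses the continuations of the sides, which lie outside the unit ball. Therefore it lies inside the angle at $g$, beyond the side $\eta_1\eta_2$.

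Let $R_0$ be the circumradius, let $A_i$ be the angle at $\eta_i$, and put $A=A_1+A_2$. We have shown that $A<\pi/2$ and $r_0<R_0\cos A$. By the formula for the circumcentre,

$$o=\lambda_1\eta_1+\lambda_2\eta_2-\lambda_0g,\qquad\lambda_1+\lambda_2-\lambda_0=1,$$

where $\lambda_1,\lambda_2,\lambda_0$ are positive and proportional to $\sin2A_1,\sin2A_2,\sin2A$. In particular,

$$\lambda_2\le\lambda_1+\lambda_0,\qquad\cos A/\cos A_1<\lambda_0/\lambda_1.\tag{10}$$

Put $\tau=\delta/\sigma$ and $\zeta_i=(\xi_i,f)$. Both ends of $I_2$ are orthogonal to $\eta_2-g$. So they have the form $\zeta f+\mu l$, where $l$ is the unit vector from $o$ towards the midpoint of the side $g\eta_2$, and

$$\delta\zeta+\mu R_0\cos A_1=\sigma,\qquad\zeta^2+\mu^2=1,\qquad\mu>0.\tag{11}$$

At the point $(\zeta,\mu)=(\tau,r_0/\sigma)$ of this semicircle, the left side of the first equation exceeds $\sigma$. Hence $\zeta>\tau$ at one end of $I_2$ and $\zeta<\tau$ at the other. The same holds for $I_1$.

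Here the orientation enters. The vector from the clockwise to the counterclockwise end of $I_i$ is a positive multiple of $g\times\eta_i$. The two numbers

$$(g\times\eta_i,f)=((g-o)\times(\eta_i-o),f),\qquad i=1,2,$$

have opposite signs, because the line $go$ separates $\eta_1$ from $\eta_2$. Consequently $\zeta_i>\tau$ for one of the indices. The rest of the argument is symmetric in the indices, so let $\zeta_2>\tau$. By (11) and (10),

$$1-\zeta_2\le\sqrt{1-\zeta_2^2}=\frac{\sigma-\delta\zeta_2}{R_0\cos A_1}\le\frac{r_0^2/\sigma}{R_0\cos A_1}<\frac{\cos A}{\cos A_1}<\frac{\lambda_0}{\lambda_1}.$$

The affine function $\sigma-(\xi_2,\cdot)$ vanishes at $g$ and $\eta_2$. Evaluating it at $o$ gives $\sigma-\delta\zeta_2=\lambda_1d_1$. Likewise $\sigma-\delta\zeta_1=\lambda_2d_2$. Using (10) once more, we find

$$\begin{aligned}\frac\sigma{d_1}+\frac\sigma{d_2}-1&=\frac{\lambda_1}{1-\tau\zeta_2}+\frac{\lambda_2}{1-\tau\zeta_1}-1\\&\ge\lambda_0+\lambda_1\tau\zeta_2-\frac{\lambda_2\tau}{1+\tau}\ \ge\ \frac{\lambda_0-\lambda_1\tau(1-\zeta_2)}{1+\tau}>0.\end{aligned}$$

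This contradicts (9), and the lemma is proved.

5°. *The error of rule C is at most $\sigma$.* Suppose that $\kappa(P^0)>\sigma$ at a limit point. Then $\kappa(P_k)>\sigma$ for large $k$. Below, $g$, $\eta_j$ and $\xi_j$ are taken at $P^0$. By (6) no $\eta_j$ equals $g$, so all limits of directions of the first kind are among the $\xi_j$. If the second kind occurs only finitely often, then (6) already contradicts 4°.

Let the second kind occur infinitely often with the active set $S$, and let $v_S$ be a limit point of the corresponding $v_k$. By 1°, the $\eta_j$, $j\in S$, are orthogonal to $v_S\neq0$. Since $(\eta_j,w)>0$, they lie on an arc of a great circle shorter than $\pi$. Denote the two extreme ones by $\eta_1,\eta_2$.

A unit vector $\xi$ with $(\xi,\eta_1)>\sigma$ and $(\xi,\eta_2)>\sigma$ satisfies the same strict inequality for all $j\in S$, also at the nearby points $P_k$. By C and passage to the limit, it lies in $K(g)$. Such vectors are dense in $K(\eta_1)\cap K(\eta_2)$, so

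$$K(\eta_1)\cap K(\eta_2)\subset K(g).\tag{12}$$

In particular $\eta_1\neq\eta_2$. The shortest vector of a convex hull depends continuously on the generating points. Hence the directions under consideration converge to the unit bisector $b_S$ of $\eta_1$ and $\eta_2$. We draw two conclusions from (12).

First, $(\xi_1,\eta_2)\le\sigma$. Otherwise the points of $I_1\subset\Gamma$ near $\xi_1$ would be interior to the left side of (12). Similarly $(\xi_2,\eta_1)\le\sigma$. So the chord $\xi_1\xi_2$ contains a point $x_S$ with $(x_S,\eta_1)=(x_S,\eta_2)$. This common value is positive by 4°, applied to $\eta_1,\eta_2$. Therefore

$$b_S=c_Sx_S+c'_Sv_S,\qquad c_S>0.\tag{13}$$

Second, the direction of $v_S$ does not depend on $S$. Let $g'$ be the projection of $g$ on the plane spanned by $\eta_1,\eta_2$. On the great circle in this plane, the caps $K(\eta_1)$ and $K(\eta_2)$ cut out overlapping arcs of half-length $\arccos\sigma$. The cap $K(g)$ cuts out an arc of at most that half-length, centred at the direction of $g'$. By (12), this direction lies between $\eta_1$ and $\eta_2$.

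Thus $g'$ belongs to the cone $M$ generated by all $\eta_j$, $j\in J(P^0)$. The difference $g-g'$ is a positive multiple of $v_S$. It is orthogonal to $g'$ and, by (6), has nonpositive scalar products with $M$. Hence $g'$ is the point of $M$ nearest to $g$, which does not depend on $S$.

Take for $v$ any one of the $v_S$. By 1° and (13),

$$v=\sum p_j\xi_j+c'v,\qquad p_j\ge0,\quad\sum p_j>0.$$

Scalar multiplication by $g$ gives $(1-c')(v,g)=\sigma\sum p_j>0$. So $v$ is a positive multiple of a convex combination of the $\xi_j$, and (6) contradicts 4°. Together with 3°, this proves b). The theorem is proved.

We turn to the convex problems of <sup>(1)</sup> and to accuracy in the value of $Q$. Let $Q$ and the $H_j$ be convex, let $\|\operatorname{grad}Q\|\le G$ on $D$, and let $D$ have diameter $R$ and contain a ball of radius $a$ with centre $P'$. Let $P^*$ be a minimum point, and let $P\in D$ have $\Delta=Q(P)-Q(P^*)>0$. The vector

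$$P^*-P+\frac{\Delta}{2GR}(P'-P)$$

has length at most $3R/2$. By convexity, its scalar products with $g$ and with the active normals at $P$ are at least $a\Delta/(2GR)$. Hence $\Delta\le3GR^2\kappa(P)/a$. Since $\kappa_\sigma<\frac12\sqrt\sigma$, every final point $P^0$ of rule B satisfies

$$Q(P^0)-\inf_DQ\le\frac{3GR^2}{2a}\sqrt\sigma,\tag{14}$$

whatever the dimension and the number of constraints. For rule C in $\mathbb R^3$ the right side may be replaced by $3GR^2\sigma/a$. Thus the conclusion asserted in <sup>(1)</sup> holds for both rules.

For $n\ge4$ no rule improves the order in (14). In (8) replace the cube by the unit ball, so that $G=1$, $R\le2$ and one may take $a=1/3$. The unit vector in the direction $\bar h/\rho+\sqrt3\rho g$ is feasible, so

$$\inf_DQ\le-\sqrt{3\rho^2/(1+3\rho^2)}.\tag{15}$$

Since $3\beta/(1+3\beta)>\sigma$, taking $\rho^2$ close to $\beta$ and $P_1$ close to the origin gives $Q(P^0)-\inf Q>\sqrt\sigma$.

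Finally, consider the direction recommended in <sup>(1)</sup>, with the original normalization (1′), (2′) of that paper. Take problem (8) in $\mathbb R^3$ with $h_1\perp h_2$, so that $\rho^2=1/2$. On the face $j$ this direction lies in the span of $\eta_j$ and $g$, and satisfies $(\xi,\eta_j)=\sigma$, $(\xi,g)=1-\sigma$. Thus

$$\xi=\frac{1+\sigma}{\sqrt3}h_j+(1-\sigma)g,\qquad(\xi,\eta_1+\eta_2)=\frac{3\sigma-1}2\le-\frac{\|\xi\|}4.$$

Start on the first face alone, with $\|P_1\|\le1/20$. As in 3°, the broken line has length at most $4\|P_1\|$, so $Q(P_k)\ge-1/4$ for all $k$. But $\inf Q<-3/4$ by (15). On this one linear program the recommended direction therefore misses the least value by more than $1/2$, for every $\sigma\le1/10$.

The proofs use the fact that a blocked step ends exactly on the boundary, and they give no estimate of the number of steps. How this number depends on $\sigma$ and on the initial point for rules B and C is a question we leave open.
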